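# Rational Closure for Defeasible ρdf⊥ with Metamodelling: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini and Straccia have defined Rational Closure (RC) for $\rho df_\bot$, a core of RDFS extended with disjointness, and have shown that it is decidable in polynomial time. Their language admits its seven keywords only as predicates. RDFS also admits keywords as subjects and objects, a feature known as metamodelling.

In this work we ask which keywords can be used in this way without losing tractability. We answer for every set of keywords, for ground graphs and interpretations in which each term may act both as a class and as a property.

We show that: (i) the known exceptionality test, which reads all defeasible triples as strict, remains correct if and only if no keyword other than $\mathsf{type}$ is admitted; (ii) a different procedure, still built on classical entailment, decides RC in polynomial time unless property disjointness is admitted together with $\mathsf{dom}$ or $\mathsf{range}$; and (iii) in all remaining cases RC is $\Theta_2^p$-complete, even if only two triples use metamodelling. In particular, the five RDFS keywords and class disjointness may all be used without restriction.

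## 1. Introduction

*Rational Closure* (RC) [11] owes part of its appeal to its cost. For several tractable logics it can be decided by polynomially many classical entailment checks [4, 5, 8]. Casini and Straccia [3] have established this for the triple language $\rho df_\bot$. Its keywords are the five RDFS predicates $\mathsf{sp},\mathsf{sc},\mathsf{type},\mathsf{dom},\mathsf{range}$ of the fragment $\rho df$ [13], and two predicates $\bot_c,\bot_p$ for disjoint classes and disjoint properties.

In [3] a keyword is never the subject or the object of a triple. RDFS has no such restriction, and its classical entailment of ground triples is tractable without it [10]. Lifting the restriction is also useful for defeasible reasoning.

**Example 1.1.** Suppose that we know the following.

1. Ann teaches logic.
2. Whoever teaches something is a teacher.
3. Teachers are usually graduates.
4. Teaching a course usually means being paid for it.
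5. Whoever is paid for something is an employee.
6. Ann is a volunteer, and volunteers are not employees.

We would like to conclude that Ann is presumably a graduate. In [3] no defeasible conclusion is drawn from the types of an individual. The single triple $(\mathsf{type},\mathsf{sp},\mathsf{sc})$ removes this obstacle, as it turns Ann into a subclass of each of her types. ∎

The semantics of [3] makes sense for such graphs, and in Example 1.1 it yields the desired conclusion. The decision procedure does not carry over. It rests on what we call the *strict test*: a term is exceptional if and only if it becomes empty once all defeasible triples are read as strict. This test wrongly declares Ann exceptional.

We therefore ask which keywords a defeasible graph may talk about if RC is to remain tractable. To our knowledge the question has not been raised. In [3, Remark 2.1] the passage to the whole of RDFS is expected to be routine.

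For a set $X$ of keywords, an *$X$-graph* is a ground defeasible graph in which only keywords from $X$ occur as subjects or objects. We keep the inference rules and the minimal entailment of [3], and let every term act both as a class and as a property (see Remark 2.1).

**Theorem 1.1.** *Let $X$ be a set of keywords.*

1. *The strict test is correct on all $X$-graphs if and only if $X\subseteq\{\mathsf{type}\}$.*
2. *If $\bot_p\notin X$, or if $X$ contains neither $\mathsf{dom}$ nor $\mathsf{range}$, then minimal entailment from $X$-graphs is decidable in polynomial time.*
3. *Otherwise, minimal entailment from $X$-graphs is $\Theta_2^p$-complete, and exceptionality is coNP-complete.*

Here $\Theta_2^p$ is the class of problems decidable in polynomial time with logarithmically many calls to an NP oracle. The proofs give some further information:

- the polynomial procedure needs only classical closure computations, so it can be placed on top of a classical reasoner;
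- the only obstacles to this procedure are the triples $(\bot_p,\mathsf{sp},\mathsf{dom})$ and $(\bot_p,\mathsf{sp},\mathsf{range})$, and it is correct for any graph in which they cannot arise;
- hardness already holds for graphs in the language of [3] extended by two fixed strict triples.

The paper is organised as follows. Section 2 presents the classical logic. Section 3 presents its defeasible extension and settles the scope of the strict test. Section 4 gives the new procedure, and Section 5 treats the intractable cases. Sections 6 and 7 discuss related and future work. The longer proofs are in the appendices.

## 2. $\rho df_\bot$ Graphs with Metamodelling

### 2.1 Syntax

Let $V$ be a finite set of *terms* that contains the seven keywords. In a decision problem, $V$ consists of the keywords and the terms of the input. We do not distinguish URIs from literals, and there are no blank nodes.

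A *triple* is any element $(x,r,y)$ of $V^3$, and a *graph* is a set of triples. A triple *mentions* its subject $x$ and its object $y$. The graphs of [3] mention no keyword. Throughout, $\sigma$ ranges over the two *sorts* $c$ and $p$, and $k$ ranges over $\{\mathsf{dom},\mathsf{range}\}$.

### 2.2 Deductive System and Semantics

We use the rules of [3, Section 2.3], with their original numbers. All variables range over $V$.

| Rule | Premises | Conclusion |
|---|---|---|
| (2a) | $(a,\mathsf{sp},b),\ (b,\mathsf{sp},c)$ | $(a,\mathsf{sp},c)$ |
| (2b) | $(r,\mathsf{sp},s),\ (x,r,y)$ | $(x,s,y)$ |
| (3a) | $(a,\mathsf{sc},b),\ (b,\mathsf{sc},c)$ | $(a,\mathsf{sc},c)$ |
| (3b) | $(a,\mathsf{sc},b),\ (x,\mathsf{type},a)$ | $(x,\mathsf{type},b)$ |
| (4a) | $(r,\mathsf{dom},b),\ (x,r,y)$ | $(x,\mathsf{type},b)$ |
| (4b) | $(r,\mathsf{range},b),\ (x,r,y)$ | $(y,\mathsf{type},b)$ |
| (5a) | $(a,\bot_c,b)$ | $(b,\bot_c,a)$ |
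| (5b) | $(a,\bot_c,b),\ (x,\mathsf{sc},a)$ | $(x,\bot_c,b)$ |
| (5c) | $(a,\bot_c,a)$ | $(a,\bot_c,b)$ |
| (7) | $(x,k,a),\ (y,k,b),\ (a,\bot_c,b)$ | $(x,\bot_p,y)$ |

Rules (6a)–(6c) are rules (5a)–(5c) with $\bot_p$ and $\mathsf{sp}$ in place of $\bot_c$ and $\mathsf{sc}$.

We write $\mathrm{Cl}(S)$ for the closure of a graph $S$ under these rules. No rule has more than four variables, so $\mathrm{Cl}(S)$ is computable in polynomial time. A *world* is a graph $W$ with $\mathrm{Cl}(W)=W$. The world $V^3$ is called *full*.

**Remark 2.1.** Worlds are exactly the interpretations of [3] in which each term denotes itself and the domains of resources, classes and properties all equal $V$. In the semantic conditions of [3], an empty class is disjoint from every member of the class domain, while rule (5c) makes it disjoint from every term. The same holds for properties. Our choice of domains makes the conditions and the rules agree, and all our results refer to it.

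### 2.3 Some Derived Facts

The following notions are relative to a world $W$.

- A term $a$ is *$\sigma$-empty* if the *emptiness triple* $(a,\bot_\sigma,a)$ is in $W$.
- A term $s$ is *above* $r$ if $s=r$ or $(r,\mathsf{sp},s)\in W$.
- A term $r$ has *row $a$* if $(a,r,x)\in W$ for all $x$, and *column $a$* if $(x,r,a)\in W$ for all $x$. It has a *cross at $a$* if it has both.
- A term $r$ is *complete* if $(x,r,y)\in W$ for all $x,y$.

By (2a), being above is transitive. By (2b), the rows and columns of $r$ pass to every term above $r$. By (5) and (6), a term $a$ is $\sigma$-empty if and only if $\bot_\sigma$ has a cross at $a$. The same rules show that subclasses of $c$-empty terms are $c$-empty, and that subproperties of $p$-empty terms are $p$-empty.

**Lemma 2.1.** *Let $W$ be a world.*

1. *If $\mathsf{sc}$ has a cross, then it is complete. If $\mathsf{sp}$ has a cross, then $W$ is full.*
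2. *If $k$ has a cross at $a$, then $\mathsf{type}$ has column $a$.*
3. *If $k$ has a cross at a $c$-empty term, then $\bot_p$ is complete.*
4. *If $k$ has a cross and $\mathsf{sp}$ is above $\mathsf{type}$, then $W$ is full.*

*Proof.* (1) A transitive relation with a cross is complete. If $\mathsf{sp}$ is complete, then every term is above $\mathsf{sp}$, and hence complete.

(2) We have $(k,k,a)\in W$, and every term is both the subject and the object of some $k$-triple. Apply rule (4).

(3) Let $a$ be that term. Apply rule (7) to $(x,k,a)$, $(y,k,a)$ and $(a,\bot_c,a)$.

(4) Let the cross be at $a$. By (2) we have $(k,\mathsf{type},a)\in W$, hence $(k,\mathsf{sp},a)\in W$. So $a$ itself has a cross. As $(a,k,b)\in W$ for all $b$, rule (4) makes $\mathsf{type}$ complete. Then $\mathsf{sp}$ is complete, and (1) applies. ∎

## 3. Defeasible $\rho df_\bot$ with Metamodelling

### 3.1 Syntax

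A *defeasible triple* has the form $\langle a,\mathsf{sc},b\rangle$ or $\langle a,\mathsf{sp},b\rangle$, with arbitrary $a,b\in V$, and it mentions $a$ and $b$. With $\delta=\langle a,\mathsf{sc},b\rangle$ we associate two ordinary triples,
$$\delta^s=(a,\mathsf{sc},b)\qquad\text{and}\qquad \delta^e=(a,\bot_c,a).$$
For $\delta=\langle a,\mathsf{sp},b\rangle$ we put $\delta^s=(a,\mathsf{sp},b)$ and $\delta^e=(a,\bot_p,a)$.

A *defeasible graph* $G=G^{str}\cup G^{def}$ consists of a graph and a set of defeasible triples. Its *strict counterpart* is $G^s=G^{str}\cup\{\delta^s:\delta\in G^{def}\}$.

**Example 3.1 (Running example).** Example 1.1 is represented by the following $\{\mathsf{type},\mathsf{sc}\}$-graph:
$$\begin{aligned}
G^{str}=\{&(\mathsf{type},\mathsf{sp},\mathsf{sc}),\ (\mathit{ann},\mathit{teaches},\mathit{logic}),\ (\mathit{teaches},\mathsf{dom},\mathit{teacher}),\\
&(\mathit{paidFor},\mathsf{dom},\mathit{employee}),\ (\mathit{ann},\mathsf{type},\mathit{volunteer}),\ (\mathit{volunteer},\bot_c,\mathit{employee})\},\\
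G^{def}=\{&\langle \mathit{teacher},\mathsf{sc},\mathit{graduate}\rangle,\ \langle \mathit{teaches},\mathsf{sp},\mathit{paidFor}\rangle\}.
\end{aligned}$$

### 3.2 Semantics

We follow [3, Section 3.2]. A *ranked interpretation* assigns to every world a rank in $\mathbb N\cup\{\infty\}$, so that the finite ranks in use form a non-empty initial segment of $\mathbb N$.

It satisfies an ordinary triple if all worlds of finite rank contain that triple. It satisfies a defeasible triple $\delta$ if, among the worlds of finite rank that lack $\delta^e$, all those of least rank contain $\delta^s$. It is a *model* of $G$ if it satisfies all triples of $G$.

The *minimal model* of $G$ is the model whose ranks are pointwise least. We write $G\models_{\min}\tau$ if it satisfies $\tau$. The *$\sigma$-height* of a term is the least rank, in the minimal model, of a world in which the term is not $\sigma$-empty. The term is *$\sigma$-exceptional* if its $\sigma$-height is not $0$.

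**Remark 3.1.** As in [3], a term may be empty in a world and still have instances there. The construction depends on this, since an exceptional class with a stated instance has to be empty in all worlds of rank $0$.

### 3.3 The Ranking

**Definition 3.1 (Witness).** A world *respects* a set $D$ of defeasible triples if it contains $\delta^s$ or $\delta^e$ for every $\delta\in D$. For a set $F$ of ordinary triples, a *witness for $(D,F)$* is a world that contains $G^{str}$, respects $D$, and is disjoint from $F$.

Put $D_0=G^{def}$ and
$$D_{i+1}=\{\delta\in D_i:\ (D_i,\{\delta^e\})\text{ has no witness}\}.$$
This sequence is constant from $n=|G^{def}|$ onwards. The next proposition is the usual description of RC [9, 11, 14]. We prove it for the present setting in Appendix A.

**Proposition 3.1.** *The minimal model of $G$ exists. In it, a world has rank at most $i\in\mathbb N$ if and only if it contains $G^{str}$ and respects $D_i$.*

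**Corollary 3.2.**

1. *A triple $\delta\in G^{def}$ is in $D_i$ if and only if its subject has height at least $i$, for the sort of $\delta^e$.*
2. *For an ordinary triple $\tau$, we have $G\models_{\min}\tau$ if and only if $(D_n,\{\tau\})$ has no witness.*
3. *For a defeasible triple $\delta$, let $i\le n$ be least such that $(D_i,\{\delta^e\})$ has a witness. Then $G\models_{\min}\delta$ if and only if there is no such $i$, or $(D_i,\{\delta^e,\delta^s\})$ has no witness.*

So everything reduces to the existence of witnesses. This is not a Horn problem, because each defeasible triple contributes the disjunction "$\delta^s$ or $\delta^e$".

### 3.4 Exceptionality

The strict test always takes the first disjunct. It declares $t$ to be $\sigma$-exceptional if and only if $(t,\bot_\sigma,t)\in\mathrm{Cl}(G^s)$.

**Example 3.2 (Running example cont.).** In $\mathrm{Cl}(G^s)$, Ann is a subclass of both $\mathit{employee}$ and $\mathit{volunteer}$. So she is $c$-empty, and the strict test declares her exceptional. However, the world
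$$\mathrm{Cl}\big(G^{str}\cup\{(\mathit{teacher},\mathsf{sc},\mathit{graduate}),\ (\mathit{teaches},\bot_p,\mathit{teaches})\}\big)$$
has rank $0$, and no term is $c$-empty in it. Hence Ann is not exceptional. ∎

The following proposition gives item 1 of Theorem 1.1.

**Proposition 3.3.** *The strict test is correct on every defeasible graph in which no keyword other than $\mathsf{type}$ occurs as an object. For each keyword $w\neq\mathsf{type}$, it fails on some $\{w\}$-graph.*

Axiomatic triples such as $(\mathsf{sc},\mathsf{dom},\mathit{Class})$ are therefore harmless by themselves, as anticipated in [3].

## 4. A Decision Procedure

### 4.1 Tame Worlds

Our procedure prefers the second disjunct. It adds $\delta^s$ only when adding $\delta^e$ would produce a forbidden triple. For this to work, emptiness triples that are harmless one at a time must be harmless together. That is not always so.

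**Example 4.1.** Let $W=\mathrm{Cl}(\{(\bot_p,\mathsf{sp},\mathsf{dom}),(z,\bot_p,z),(x,\bot_c,y)\})$. Declaring $x$ to be $p$-empty makes $x$ a domain of every property, but it makes no further term empty. The same holds for $y$. Declaring both to be $p$-empty gives every property two disjoint domains, so every term becomes $p$-empty. ∎

**Definition 4.1 (Tame world).** The triples $(\bot_p,\mathsf{sp},\mathsf{dom})$ and $(\bot_p,\mathsf{sp},\mathsf{range})$ are *critical*. A world is *tame* if it has no $p$-empty term or contains no critical triple.

The full world is not tame. Our main lemma says that, in a tame world, emptiness triples do not interact once a first empty term of each relevant sort is present. It places no restriction on the keywords mentioned.

**Lemma 4.1 (Union lemma).** *Let $W$ be a tame world and $E$ a set of emptiness triples. For $e\in E$ put $W_e=\mathrm{Cl}(W\cup\{e\})$. Suppose that, for each sort $\sigma$, if some $W_e$ has a $\sigma$-empty term then so does $W$. Then*
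$$\mathrm{Cl}(W\cup E)=W\cup\bigcup_{e\in E}W_e .$$

The proof is in Appendix B. Its idea is that an empty term gives a cross to every superproperty of $\bot_\sigma$. By Lemma 2.1, the first such cross already has all the effect on $\mathsf{sp}$ and $\mathsf{sc}$ that later ones could have. Only rules (4) and (7) can then combine the consequences of two emptiness triples, and tameness makes those combinations redundant.

### 4.2 Finding a Witness

The procedure tries every choice of a first empty term of each sort.

> **Procedure** $\mathtt{Witness}(D,F)$
>
> **Input:** a graph $G^{str}$, a set $D$ of defeasible triples, a set $F$ of ordinary triples
>
> **Output:** whether $(D,F)$ has a tame witness
>
> For each pair $a_c,a_p\in V\cup\{\mathit{none}\}$ do the following.
>
> 1. Set $W:=\mathrm{Cl}\big(G^{str}\cup\{(a_\sigma,\bot_\sigma,a_\sigma):a_\sigma\neq\mathit{none}\}\big)$.
> 2. Set $F':=F\cup\{(x,\bot_\sigma,x):x\in V,\ a_\sigma=\mathit{none}\}$. If $a_p\ne\mathit{none}$, add both critical triples to $F'$.
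> 3. While some $\delta\in D$ has $\delta^s\notin W$ and $\mathrm{Cl}(W\cup\{\delta^e\})\cap F'\neq\emptyset$, set $W:=\mathrm{Cl}(W\cup\{\delta^s\})$.
> 4. If $W\cap F'=\emptyset$, return **true**.
>
> If no pair succeeds, return **false**.

**Theorem 4.2.** *$\mathtt{Witness}(D,F)$ returns true if and only if $(D,F)$ has a tame witness. It computes $O(|V|^2(|D|+1)^2)$ closures.*

*Proof.* Step 3 selects each $\delta$ at most once, which gives the bound.

Let $W^*$ be a tame witness. For each $\sigma$, let $a_\sigma$ be a $\sigma$-empty term of $W^*$, or $\mathit{none}$ if there is no such term. Then $W^*\cap F'=\emptyset$, and $W\subseteq W^*$ after Step 1. Suppose that $W\subseteq W^*$ and that Step 3 selects $\delta$. We cannot have $\delta^e\in W^*$, since $W^*$ would then meet $F'$. So $\delta^s\in W^*$, and the inclusion is preserved. Hence Step 4 returns true.

Conversely, suppose that Step 4 returns true. Let $E=\{\delta^e:\delta\in D,\ \delta^s\notin W\}$. By Step 2, every world disjoint from $F'$ is tame, so $W$ is tame. As Step 3 has ended, every $W_e$ with $e\in E$ is disjoint from $F'$. If such a $W_e$ has a $\sigma$-empty term, then $a_\sigma\ne\mathit{none}$, so $W$ has one too.

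By Lemma 4.1, the world $\mathrm{Cl}(W\cup E)$ is a union of sets disjoint from $F'$. It contains $G^{str}$ and respects $D$, so it is a tame witness. ∎

### 4.3 Safe Graphs

**Definition 4.2 (Safe graph).** A world is *generated* by $G$ if it equals $\mathrm{Cl}(G^{str}\cup Y)$ for some $Y\subseteq\{\delta^s,\delta^e:\delta\in G^{def}\}$. The graph $G$ is *safe* if every world it generates is tame or full.

Rules (5c) and (6c) can bring any keyword into subject or object position. A critical triple may thus be derived even if its subject or its object is not mentioned in $G$. The next lemma shows that this does no harm.

**Lemma 4.3.** *If $G$ does not mention $\bot_p$, or mentions neither $\mathsf{dom}$ nor $\mathsf{range}$, then $G$ is safe.*

**Theorem 4.4.** *For safe graphs, heights can be computed and minimal entailment can be decided in polynomial time.*

*Proof.* Let $D\subseteq G^{def}$ and $F\neq\emptyset$, and let $W^*$ be a witness for $(D,F)$. For each $\delta\in D$ pick one of $\delta^s,\delta^e$ that lies in $W^*$. Together with $G^{str}$, these triples generate a witness contained in $W^*$. It is not full, since it avoids $F$, so it is tame.

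Hence $\mathtt{Witness}(D,F)$ decides whether any witness exists. By Proposition 3.1 and Corollary 3.2, polynomially many calls suffice. ∎

Lemma 4.3 and Theorem 4.4 give item 2 of Theorem 1.1.

**Example 4.2 (Running example cont.).** Let $\delta=\langle\mathit{ann},\mathsf{sc},\mathit{graduate}\rangle$. The call $\mathtt{Witness}(D_0,\{\delta^e\})$ succeeds with $a_c=\mathit{none}$ and $a_p=\mathit{teaches}$, and finds the world of Example 3.2.

The call $\mathtt{Witness}(D_0,\{\delta^e,\delta^s\})$ fails. Declaring $\mathit{teacher}$ empty makes Ann empty. So after Step 3 the world $W$ always contains $(\mathit{teacher},\mathsf{sc},\mathit{graduate})$, and hence $\delta^s$. Therefore $G\models_{\min}\delta$. ∎

**Remark 4.1.** A graph is also safe if its largest generated world contains no critical triple. This can be checked with one closure computation, and it applies to graphs that mention all seven keywords.

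## 5. Computational Complexity of the Remaining Cases

**Proposition 5.1.** *For arbitrary defeasible graphs, exceptionality is in coNP and minimal entailment is in $\Theta_2^p$.*

For the lower bound we make heights count unsatisfiable formulas. We use $\mathsf{dom}$. The construction and its proof are the same with $\mathsf{range}$ throughout.

Let $\Phi$ and $\Psi$ be non-empty sequences of 3-CNF formulas. We assume that no two formulas share a variable, and that each clause has three distinct literals.

Each formula gives rise to a *block*. The *switches* of the block are the literals over its variables, regarded as terms, and one further term, its *guard*. Let $g_\Phi$ and $g_\Psi$ be the guards of the last blocks of the two sequences. The graph $G_{\Phi,\Psi}$ consists of the following triples, where $d,t,\hat s,u_\ell,v_C,v'_C$ are new terms.

- **(H1)** $(\bot_p,\mathsf{sp},d)$ and $(d,\mathsf{sp},\mathsf{dom})$.
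- **(H2)** For each switch $s$: $\langle s,\mathsf{sp},d\rangle$ and $(s,\bot_c,\hat s)$.
- **(H3)** For each switch $s$ whose block directly follows a block with guard $g$: $(s,\mathsf{dom},\hat g)$.
- **(H4)** For each literal $\ell$ of a block with guard $g$: $(u_\ell,g,\hat\ell)$ and $(u_\ell,\bot_c,u_{\neg\ell})$.
- **(H5)** For each clause $C=\ell_1\vee\ell_2\vee\ell_3$: $(\ell_3,\ell_1,v_C)$, $(\ell_3,\ell_2,v'_C)$ and $(v_C,\bot_c,v'_C)$.
- **(H6)** $(t,\mathsf{sp},g_\Phi)$ and $(t,\mathsf{dom},\hat g_\Psi)$.

Only the two triples in (H1) mention a keyword.

**Lemma 5.2.** *In either sequence, the $p$-height of the $j$-th guard is the number of unsatisfiable formulas among the first $j$. Moreover, $G_{\Phi,\Psi}\models_{\min}\langle t,\mathsf{sp},d\rangle$ if and only if $\Phi$ has at least as many unsatisfiable formulas as $\Psi$.*

**Theorem 5.3.** *For $\{\bot_p,\mathsf{dom}\}$-graphs and for $\{\bot_p,\mathsf{range}\}$-graphs, exceptionality is coNP-hard and minimal entailment is $\Theta_2^p$-hard. This holds even if only two triples, both strict, mention a keyword.*

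*Proof.* By Lemma 5.2, the first guard of $\Phi$ is $p$-exceptional if and only if the first formula is unsatisfiable.

For entailment we use Wagner's theorem [15]. It states that a problem is $\Theta_2^p$-hard if the following task reduces to it in polynomial time: given $2m$ instances of an NP-complete problem, with all positive instances preceding all negative ones, decide whether the number of positive instances is odd.

Let $\chi_1,\dots,\chi_{2m}$ be 3-CNF formulas of which exactly the first $q$ are satisfiable. Rename their variables apart. Let $\Phi$ consist of those with odd index, and $\Psi$ of those with even index. Then $\Phi$ has $m-\lceil q/2\rceil$ unsatisfiable members, and $\Psi$ has $m-\lfloor q/2\rfloor$.

By Lemma 5.2, the entailment fails if and only if $q$ is odd. As $\Theta_2^p$ is closed under complement, the claim follows. ∎

Proposition 5.1 and Theorem 5.3 complete the proof of Theorem 1.1.

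## 6. Related Work

The language, the rules, the ranking of whole interpretations and the strict test are due to Casini and Straccia [3]. The positive half of Proposition 3.3 adapts their argument. Their polynomial bound for minimal entailment corresponds to the case $X=\emptyset$ of Theorem 1.1.

RC was introduced by Lehmann and Magidor [11] and, as System Z, by Pearl [14]. Its description by minimal ranks is studied in [9]. Eiter and Lukasiewicz [8] have analysed its propositional complexity and shown the Horn case to be tractable. Proposition 5.1 is obtained by a counting argument that is standard for such bounds. The propositional lower bounds do not apply directly here, since triples have no connectives and the rules are fixed. Step 3 of our procedure is a form of unit propagation [7]. What is new is Lemma 4.1, which makes the propagation complete.

RC is also tractable for nominal safe $\mathcal{ELO}_\bot$ [5] and, by recent work, for two DL-Lite logics [4]. These languages cannot speak about their own logical vocabulary. The closest analogue of the failure of the strict test concerns description logics without the disjoint model union property, where the usual treatment of exceptionality also breaks down. Bonatti [2] responds by changing the definition of the closure. We keep the definition and determine its cost.

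On the classical side, ter Horst [10] has shown that RDFS entailment of ground graphs is tractable under free use of the vocabulary. De Bruijn and Heymans [6] study restrictions on that use, and Motik [12] has shown that it leads to undecidability in OWL. Non-monotonic extensions of RDFS by rules, such as [1], are intractable in general, but they add connectives and a rule layer. Our lower bound needs neither.

## 7. Conclusions

**Contribution.** For ground defeasible $\rho df_\bot$ graphs, we have classified the complexity of RC for all $128$ sets of keywords that may be admitted as subjects and objects. The strict test is correct for only two of these sets. Tractability survives much longer, through a procedure that applies a default only when its subject cannot be assumed empty. That procedure can fail only if property disjointness can become a subproperty of $\mathsf{dom}$ or $\mathsf{range}$, which an ordinary ontology has no reason to assert.

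**Future Work.** Our results concern rules (2)–(7) over the domains of Remark 2.1. We have not treated (i) the further entailment rules of the RDFS standard, some of which derive $\mathsf{sc}$ and $\mathsf{sp}$ triples from $\mathsf{type}$ triples; (ii) the finer classification in which subjects and objects are restricted separately; or (iii) the inheritance-based closure of [3]. We have also made no attempt to optimise the polynomial bound.

## Appendix A. Proofs for Section 3

### Proof of Proposition 3.1

Let $M_i$ be the set of worlds that contain $G^{str}$ and respect $D_i$. These sets increase with $i$, so $D_{i+1}$ consists of the $\delta\in G^{def}$ such that $\delta^e$ lies in every world of $M_i$. Give a world the least rank $i$ such that it lies in $M_i$, and rank $\infty$ if there is none.

The full world lies in $M_0$. If $M_{i+1}=M_i$, then $D_{i+2}=D_{i+1}$ and so $M_{i+2}=M_{i+1}$. Thus we have a ranked interpretation.

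It satisfies $G^{str}$. Let $\delta\in D_i\setminus D_{i+1}$. All worlds of rank below $i$ contain $\delta^e$, and some world of rank $i$ does not. Every world of rank $i$ that lacks $\delta^e$ contains $\delta^s$, as it respects $D_i$. If instead $\delta$ lies in every $D_i$, then all worlds of finite rank contain $\delta^e$. So we have a model of $G$.

Now let $\kappa$ be any model of $G$. We show by induction on $i$ that $\kappa(W)\le i$ implies $W\in M_i$. Such a $W$ contains $G^{str}$. Let $\delta\in D_i$ with $\delta^e\notin W$. Any world $W'$ with $\kappa(W')<i$ lies in $M_{i-1}$ by induction, and so contains $\delta^e$. Hence $W$ has least $\kappa$-rank among the worlds that lack $\delta^e$, and $\delta^s\in W$. ∎

### Proof of Proposition 3.3

The world $W_0=\mathrm{Cl}(G^s)$ has rank $0$. So every $\sigma$-exceptional term is $\sigma$-empty in it.

For the converse, suppose that no keyword other than $\mathsf{type}$ is an object in $G$. By induction on derivations, no $\mathsf{sp}$-triple of $W_0$ has such an object. Indeed, (2a) copies the object of a premise, and (2b) yields an $\mathsf{sp}$-triple only from a premise $(r,\mathsf{sp},\mathsf{sp})$. Hence the triples of $W_0$ whose predicate is a keyword other than $\mathsf{type}$ are derived by (2a), (3a) and (5)–(7) alone.

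Let $W$ have rank $0$. We claim that each of these triples lies in $W$, unless it is an $\mathsf{sc}$-triple whose subject is $c$-empty in $W$, or an $\mathsf{sp}$-triple whose subject is $p$-empty in $W$. This holds for the triples of $G^s$, and we continue by induction.

- For (3a), suppose that $a$ is not $c$-empty in $W$. Then $(a,\mathsf{sc},b)\in W$. So $b$ is not $c$-empty, $(b,\mathsf{sc},c)\in W$, and the rule applies in $W$. Rule (2a) is similar.
- For (5b), either $(x,\mathsf{sc},a)\in W$ and the rule applies in $W$, or $x$ is $c$-empty and (5c) gives the conclusion. Rule (6b) is similar.
- The remaining rules have all their premises in $W$.

So every emptiness triple of $W_0$ lies in all worlds of rank $0$, as required.

For the second statement, let $G^{def}=\{\langle r,\mathsf{sp},w\rangle\}$ and choose $G^{str}$ as follows.

| $w$ | $G^{str}$ | In $\mathrm{Cl}(G^s)$, $t$ is |
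|---|---|---|
| $\bot_\sigma$ | $(t,r,t)$ | $\sigma$-empty |
| $\mathsf{sc}$ | $(t,r,u),\ (u,\bot_c,t)$ | $c$-empty |
| $\mathsf{sp}$ | $(t,r,u),\ (u,\bot_p,t)$ | $p$-empty |
| $\mathsf{dom}$ or $\mathsf{range}$ | $(t,r,u),\ (t,r,v),\ (u,\bot_c,v)$ | $p$-empty |

In each case, add to $G^{str}$ the converses of its disjointness triples and a cross of $\bot_p$ at $r$. The result is a world of rank $0$ in which $t$ is not empty. ∎

## Appendix B. Proofs for Section 4

### Proof of Lemma 4.1

We may assume that $E\ne\emptyset$. A triple is *old* if it lies in $W$, and *new* otherwise. The word "above" always refers to $W$.

A sort $\sigma$ is *active* if $W$ has a $\sigma$-empty term. By hypothesis, some sort is active. A term is *hot* if it is above $\bot_\sigma$ for an active $\sigma$. Every hot term has a cross in $W$.

If one of $\mathsf{type},\mathsf{dom},\mathsf{range}$ is hot, we call all terms above $\mathsf{type}$ *warm*. Otherwise no term is warm. In the first case, $\mathsf{type}$ has a column $a_0$ in $W$, either from its own cross or by Lemma 2.1(2). So every warm term has column $a_0$ in $W$.

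**Step 1: the keywords.**

*(i) If $k$ is hot or warm, then $\mathsf{type}$ is warm and $\bot_p$ is complete in $W$.* If $k$ is warm and $\mathsf{type}$ is hot, then $k$ is hot. So in every case one of $\mathsf{dom},\mathsf{range}$ is hot, and $\mathsf{type}$ is warm. As $W$ is tame, that keyword is hot through the sort $c$. It thus has a cross at a $c$-empty term, and Lemma 2.1(3) applies.

*(ii) $\mathsf{sp}$ is neither hot nor warm.* If it is hot, then $W$ is full by Lemma 2.1(1). If it is warm but not hot, then $\mathsf{type}$ is not hot. So some $k$ is hot, and $W$ is full by Lemma 2.1(4). But a tame world is not full.

*(iii) We may assume that, if $\mathsf{sc}$ is hot or warm, then it is complete in $W$.* If it is hot, this is Lemma 2.1(1). Suppose that it is warm but not hot. Then some $k$ is hot and, as in (i), has a cross at a $c$-empty term $a$. By Lemma 2.1(2), $\mathsf{type}$ has column $a$, and hence so does $\mathsf{sc}$. So all terms are $c$-empty. By (i), all terms are $p$-empty. Then $E\subseteq W$, and there is nothing to prove.

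**Step 2: the new triples of one $W_e$.**

Let $R$ be the set of terms $b$ with the following property: in every world containing $W$, each object of a $\mathsf{type}$-triple has type $b$. We note three facts.

- **(R1)** If $r$ is above $\mathsf{type}$ and $(r,\mathsf{range},b)\in W$, then $b\in R$. This follows from (2b) and (4b).
- **(R2)** If $a\in R$ and $(a,\mathsf{sc},b)\in W$, then $b\in R$. This follows from (3b).
- **(R3)** If $\mathsf{type}$ is warm and $b\in R$, then $(b,\mathsf{type},b)\in W$. Indeed, $a_0$ is the object of a $\mathsf{type}$-triple in $W$. So $(a_0,\mathsf{type},b)\in W$, and $b$ is such an object too.

**Claim.** *Every new triple $(x,r,y)\in W_e$ has one of the following forms.*

- **(A)** *For some $\sigma$, the term $r$ is above $\bot_\sigma$, and $x$ or $y$ is $\sigma$-empty in $W_e$.*
- **(B)** *The term $r$ is warm, and $\mathsf{type}$ has row $x$ or column $y$ in $W_e$.*
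- **(C)** *The term $r$ is warm, and $y\in R$.*

We first record what these forms imply for a new triple. In form (A) the sort $\sigma$ is active by hypothesis, so $r$ is hot. By (ii) and (iii), $r$ is thus neither $\mathsf{sp}$ nor $\mathsf{sc}$ in any of the forms. In forms (A) and (B), $r$ has row $x$ or column $y$ in $W_e$. Finally, if $r=\bot_\sigma$, then $x$ or $y$ is $\sigma$-empty in $W_e$ in all three forms. For form (C) this follows from (R3) and (2b).

We prove the claim by induction on derivations from $W\cup\{e\}$. The triple $e$ has form (A). Consider a rule application with a new conclusion, with variables as in Section 2.2. Some premise is new, and by induction all premises with predicate $\mathsf{sp}$ or $\mathsf{sc}$ are old. This excludes (2a) and (3a).

*Rule (2b).* The conclusion has the same form as the premise $(x,r,y)$.

*Rule (3b).* The premise $(x,\mathsf{type},a)$ is new, so $\mathsf{type}$ is warm. If this premise has form (C), then so does the conclusion, by (R2). Otherwise $\mathsf{type}$ has row $x$ or column $a$ in $W_e$. It then has row $x$ or column $b$, and the conclusion has form (B).

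*Rules (5) and (6).* The disjointness premise is new, so one of its two terms is empty. Emptiness passes to subclasses and subproperties, respectively. So the conclusion has form (A).

*Rule (7).* As the conclusion is new, $\bot_p$ is not complete in $W$. By (i), both $k$-premises are old. So $(a,\bot_c,b)$ is new, and $a$ or $b$ is $c$-empty in $W_e$. By (7), $x$ or $y$ is then $p$-empty in $W_e$, and the conclusion has form (A).

*Rule (4), with $(r,k,b)$ new.* By (i), $\mathsf{type}$ is warm. There are three cases.

- If this premise has form (C), then so does the conclusion.
- If $k$ has row $r$ in $W_e$, then the subject of the conclusion receives every type. The conclusion has form (B).
- If $k$ has column $b$ in $W_e$, then $(\bot_\sigma,k,b)\in W_e$ for an active $\sigma$. As $\bot_\sigma$ has a cross, $\mathsf{type}$ has column $b$ in $W_e$. The conclusion has form (B).

*Rule (4), with $(r,k,b)$ old.* Then $(x,r,y)$ is new, so $r$ is hot or warm. We use the following observation.

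> $(\ast)$ If $r$ is hot, or if $r$ is warm and $k=\mathsf{dom}$, then the premise $(x,r,y)$ can be replaced by an old triple without changing the conclusion.

This holds because a hot term has a cross in $W$, and a warm term has a column in $W$. As the conclusion is new, $(\ast)$ does not apply. So $r$ is warm and $k=\mathsf{range}$. By (R1), the conclusion has form (C). The claim is proved.

**Step 3: the union is closed.**

Let $U=W\cup\bigcup_{e\in E}W_e$. As $W\cup E\subseteq U\subseteq\mathrm{Cl}(W\cup E)$, it suffices to show that $U$ is a world.

Consider a rule application with premises in $U$. If at most one premise is new, then all premises lie in one $W_e$, and so does the conclusion. As $U$ has no new $\mathsf{sp}$- or $\mathsf{sc}$-triple, only rules (4) and (7) can have two new premises. For (7), one of them has predicate $k$, and the conclusion is old by (i).

For (4), let $(r,k,b)\in W_e$ and $(x,r,y)\in W_f$ be new. If $(\ast)$ applies, the conclusion lies in $W_e$. Otherwise $k=\mathsf{range}$, and $r$ is warm but not hot. Then $(x,r,y)$ has form (B) or (C) in $W_f$. In both cases $y$ is the object of a $\mathsf{type}$-triple in $W_f$, using (R3) for form (C). We must show that $(y,\mathsf{type},b)\in U$. There are three cases for the first premise.

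- If $b\in R$, then $(y,\mathsf{type},b)\in W_f$ by the definition of $R$.
- If $\mathsf{range}$ has column $b$ in $W_e$, then so does $\mathsf{type}$, as in Step 2.
- If $\mathsf{range}$ has row $r$ in $W_e$, apply (4b) to the old triple $(a_0,r,a_0)$. It gives $\mathsf{type}$ row $a_0$ in $W_e$. As $r$ is above $\mathsf{type}$, we get $(a_0,r,y)\in W_e$, and then $(y,\mathsf{type},b)\in W_e$. ∎

### Proof of Lemma 4.3

Let $W$ be generated by $G$, and let $w$ be a keyword not mentioned in $G$. None of the triples that generate $W$ mentions $w$. We prove three facts by induction on derivations.

*(a) If a triple of $W$ has $w$ as subject or object, then replacing one or both of these occurrences by arbitrary terms gives a triple of $W$.*

In every rule except (5c) and (6c), the subject and the object of the conclusion are variables that occur exactly once in the premises, as a subject or an object. So the replacement can be made in the premises. In (5c) and (6c) the object is arbitrary already. If the subject is $w$, then the induction hypothesis for the premise $(w,\bot_\sigma,w)$ makes $\bot_\sigma$ complete.

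*(b) If a triple of $W$ mentions $w$, then its predicate is above $\mathsf{type}$, $\bot_c$ or $\bot_p$.*

Rules (3b) and (4)–(7) conclude triples with one of these three predicates. In (2a) and (3a), some premise with the same predicate mentions $w$. In (2b), the premise $(x,r,y)$ mentions $w$, and $s$ is above $r$.

*(c) If $w=\bot_p$ and $W$ has no $c$-empty term, then every triple of $W$ that mentions $\bot_p$ has predicate $\bot_p$.*

A first counterexample would be derived by one of the rules (2)–(5) other than (5c). Some premise then mentions $\bot_p$, and so has predicate $\bot_p$. Hence the rule is (2b) or (4), with $r=\bot_p$. But then its other premise is an earlier counterexample.

Now suppose that $W$ is not tame. Then $W$ contains $(\bot_p,\mathsf{sp},k)$ for some $k$, and both $\bot_p$ and $k$ have a cross. By hypothesis, $G$ does not mention $k$ or does not mention $\bot_p$.

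If it does not mention $k$, then (a) gives $(\bot_p,\mathsf{sp},\mathsf{sp})\in W$. So $W$ is full by Lemma 2.1(1).

If it does not mention $\bot_p$, apply (c) and (b) to $(\bot_p,\mathsf{sp},k)$. By (c), $W$ has a $c$-empty term, so $\bot_c$ has a cross. By (b), $\mathsf{sp}$ is above $\bot_c$, $\bot_p$ or $\mathsf{type}$. Then $W$ is full, by Lemma 2.1(1) in the first two cases and by Lemma 2.1(4) in the third. ∎

## Appendix C. Proofs for Section 5

### Proof of Proposition 5.1

A witness has at most $|V|^3$ triples and can be checked in polynomial time. This gives the bound for exceptionality.

Call $f:G^{def}\to\{0,\dots,n\}$ *admissible* if, for each $\delta$ with $f(\delta)<n$, the pair $(\{\gamma:f(\gamma)\ge f(\delta)\},\{\delta^e\})$ has a witness. Admissibility is an NP property. The function $f_0(\delta)=\max\{i\le n:\delta\in D_i\}$ is admissible.

Every admissible $f$ satisfies $D_i\subseteq\{\gamma:f(\gamma)\ge i\}$ for all $i\le n$, by induction on $i$. Indeed, if $i<n$, $\delta\in D_{i+1}$ and $f(\delta)=i$, then the witness for $\delta$ respects $D_i$, which contradicts $\delta\in D_{i+1}$. So $f\ge f_0$, and $f_0$ is the only admissible function whose sum of values is least.

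That sum is at most $n^2$, so binary search finds it with logarithmically many oracle calls. Given the sum, an NP machine can guess and verify $f_0$, and hence all the sets $D_i$. A second binary search finds the index in Corollary 3.2(3), and one more call answers the query. For an ordinary triple, use Corollary 3.2(2) instead. ∎

### Proof of Lemma 5.2

In this proof "empty" means $p$-empty, and $h$ denotes $p$-height. A switch $s$ is *on* in a world that contains $(s,\mathsf{sp},d)$. By Proposition 3.1 and Corollary 3.2(1), a world containing $G^{str}$ has rank at most $i$ if and only if every switch of height at least $i$ is on or empty.

**Step 1: constraints on all worlds.** Let $W$ be a world containing $G^{str}$. By (H1), if $x$ is empty then $\mathsf{dom}$ has column $x$. If $s$ is on, then every $s$-triple yields a $\mathsf{dom}$-triple. Rule (7) now gives the following.

- **(N1)** If $s$ is an empty switch and $(z,\mathsf{dom},\hat s)\in W$, then $z$ is empty.
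- **(N2)** If the guard of a block is on and two of its literals $\ell,\neg\ell$ are empty, then every term is empty. Indeed, $u_\ell$ and $u_{\neg\ell}$ are empty by (H4) and (N1), so they are disjoint domains of every term.
- **(N3)** If the first two literals of a clause are on, then the third is empty, by (H5).

**Step 2: a supply of worlds.** Put each block into one of four states.

| State | Switches that are on | Terms that are empty |
|---|---|---|
| *solved* by a satisfying assignment | the guard and the false literals | the true literals $\ell$ and their terms $u_\ell$ |
| *free* | the guard alone, or none | none |
| *single*, for a literal $\ell$ | $\ell$ | all other switches |
| *dormant* | none | all switches |

Call a block *open* if it is solved or free. We require that, in each sequence, every block after a non-open block is dormant. Let $Z$ be the set of terms listed as empty, together with $t$ if $g_\Phi$ or $g_\Psi$ is among them. Let $Y$ consist of:

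- the transitive closure of the $\mathsf{sp}$-triples of $G^{str}$ and the triples $(s,\mathsf{sp},d)$ with $s$ on;
- the other triples of $G^{str}$, and the converses of its $\bot_c$-triples;
- all triples $(x,r,y)$ with $r\in\{\bot_p,d,\mathsf{dom}\}$ and with $x\in Z$ or $y\in Z$;
- the triples $(x,d,y)$ and $(x,\mathsf{dom},y)$, for each $(x,s,y)\in G^{str}$ with $s$ on;
- all $\mathsf{type}$-triples.

We check that $Y$ is a world. Rule (2a) holds by construction. So does (2b), since the subjects of $\mathsf{sp}$-triples are $\bot_p$, $d$, the switches that are on, and $t$, which is the predicate of no triple.

Rules (3)–(5) hold because $\mathsf{type}$ is complete, there are no $\mathsf{sc}$-triples, and $\bot_c$ is symmetric and irreflexive. Rule (6) holds because $Z$ is closed under subproperties: the only $\mathsf{sp}$-triple whose object can lie in $Z$ is $(t,\mathsf{sp},g_\Phi)$.

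For (7), suppose that $(x,\mathsf{dom},a)$, $(y,\mathsf{dom},b)$ and $(a,\bot_c,b)$ are in $Y$, with $x,y\notin Z$. Each of the two $\mathsf{dom}$-triples either has its object in $Z$, or comes from (H3)–(H6) and has an object of the form $\hat s$, $v_C$ or $v'_C$. Terms of these forms are never in $Z$. Up to symmetry there are three cases.

- Let $a=s$ and $b=\hat s$. Then $s\in Z$. If $s$ is a guard, then either $y$ is a switch of the next block, which is dormant, or $y=t$ and $s=g_\Psi$. If $s$ is a literal, then $y=u_s$ and the guard of its block is on, so the block is solved. In each case $y\in Z$, a contradiction.
- Let $a=u_\ell$ and $b=u_{\neg\ell}$. Then both lie in $Z$, which no state permits.
- Let $a=v_C$ and $b=v'_C$, where $C=\ell_1\vee\ell_2\vee\ell_3$. Then $x=y=\ell_3$, and the distinct literals $\ell_1,\ell_2$ are on. So the block is solved and both are false. Hence $\ell_3$ is true and lies in $Z$, a contradiction.

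Thus $Y$ is a world containing $G^{str}$. Its empty terms are exactly those in $Z$. It contains $(t,\mathsf{sp},d)$ if and only if $g_\Phi$ is on.

**Step 3: the heights.** Fix one sequence, with formulas $\varphi_1,\varphi_2,\dots$ and guards $g_1,g_2,\dots$. Let $m_j$ be the number of unsatisfiable formulas among the first $j$. We show by induction on $j$ that the literals of block $j$ have height $m_{j-1}$, and that $h(g_j)=m_j$.

A solved, single or dormant block respects all its defeasible triples. Once the heights of the literals of block $l$ are known, we also have:

> $(\dagger)$ For every $i\ge m_l$, block $l$ has an open state that respects its triples in $D_i$.

If $\varphi_l$ is satisfiable, take a solved state. Otherwise its literals have height $m_{l-1}<i$, and we take the free state with the guard on.

Every switch of block $j$ has height at least $m_{j-1}$. This is trivial for $j=1$. For $j>1$ it follows from (H3), (N1) and $h(g_{j-1})=m_{j-1}$.

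Let $\ell$ be a literal of block $j$. Open the earlier blocks by $(\dagger)$ with $i=m_{j-1}$, make block $j$ single for $\ell$, and make all remaining blocks of both sequences dormant. Step 2 gives $h(\ell)\le m_{j-1}$. Opening blocks $1,\dots,j$ with $i=m_j$ likewise gives $h(g_j)\le m_j$.

It remains to show that $h(g_j)>m_{j-1}$ if $\varphi_j$ is unsatisfiable. Suppose that $g_j$ is non-empty in a world of rank at most $m_{j-1}$. In that world every switch of block $j$ is on or empty, so $g_j$ is on. By (N2), no two complementary literals of the block are empty. By (N3), each of its clauses has an empty literal. Making the empty literals true therefore satisfies $\varphi_j$. This completes the induction.

**Step 4: the query.** Let $i=\max\{h(g_\Phi),h(g_\Psi)\}$. By (H6) and (N1), $t$ is empty whenever $g_\Phi$ or $g_\Psi$ is, so $h(t)\ge i$. Opening all blocks by $(\dagger)$ shows that $h(t)=i$.

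Suppose that $h(g_\Phi)\ge h(g_\Psi)$. In a world of rank $i$ in which $t$ is non-empty, $g_\Phi$ is non-empty too. As it has height $i$, it is on. So the world contains $(t,\mathsf{sp},d)$, and $\langle t,\mathsf{sp},d\rangle$ is entailed.

Suppose that $h(g_\Phi)<h(g_\Psi)$. Then all switches of the last block of $\Phi$ have height below $i$. Make that block free with no switch on, and open all other blocks by $(\dagger)$. We obtain a world of rank $i$ in which $t$ is non-empty and which lacks $(t,\mathsf{sp},d)$. So $\langle t,\mathsf{sp},d\rangle$ is not entailed. ∎
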